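\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\con}[1]{\mathsf{#1}}
\newcommand{\ty}[1]{\mathit{#1}}
\newcommand{\geC}{\sqsupseteq_{\mathcal C}}
\newcommand{\eqC}{\approx_{\mathcal C}}
\newcommand{\toP}{\rightarrow_{\mathcal P}}
\newcommand{\conv}{\leftrightarrow}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cnt}{\mathrm{vec}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{A Characterization of the Domains of\\ Lazy Algebraic Datatypes}
\author{Claude}
\date{Autonomous unpublished manuscript}

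\begin{document}
\maketitle

\begin{abstract}
In the ACRWL framework for functional logic programming, lazy data constructors obey finitely many strongly regular equations, and each ground type denotes a domain of partial and infinite values. We determine exactly which domains arise, when auxiliary types and constructors are allowed. They are the ideal completions of the computably enumerable posets with bottom in which the non-bottom elements form the upward closure of a finite set. Linear equations give exactly those that satisfy a further connectedness condition, and for these unary constructors suffice. In particular, every lifted computably enumerable algebraic domain is obtained from one fixed library by adding a type with one constructor and two equations, and every non-empty complete computable metric space is the space of maximal values of such a type. On these types, finite programs define exactly the computable non-deterministic functions. We also obtain finite polymorphic specifications for an effective class of bags with additional structure.
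\end{abstract}

\section{Introduction}

Declarative languages have two established ways of going beyond finite free data. Equations between constructors provide datatypes such as sets and multisets, while lazy evaluation provides partial and infinite values. The framework ACRWL of Arenas-S\'anchez and Rodr\'{\i}guez-Artalejo \cite{AR01}, which extends the rewriting logic CRWL \cite{GHLR99}, combines the two. Its constructors obey a finite set $\mathcal C$ of \emph{strongly regular} axioms: both sides have the same variables, and neither side is a variable. The axioms induce an approximation ordering $\geC$ on partial data terms, and thereby each ground type denotes a semantic domain. The motivating examples in \cite{AR01} are sets and multisets, but the theory is developed for arbitrary axioms of this form. How much this generality provides was left undetermined.

For strict data, the corresponding question has a classical answer. Bergstra and Tucker \cite{BT87} proved that a term-generated algebra of finite signature has a finite initial equational specification, with hidden sorts and operations, if and only if it is semicomputable. Their theorem belongs to the tradition of the embedding theorems for groups and semigroups \cite{Hig61,Mur67}, where auxiliary symbols simulate a machine. Under lazy semantics this method meets an obstacle. Every truncation of a term is a value of the same type, so every fragment of a machine configuration becomes visible. One cannot remove these fragments by strictness equations, since axioms may neither mention $\bot$ nor erase a variable.

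The following example shows a way around the obstacle.
\[
\begin{array}{lll}
\textbf{datatypes} & \textbf{constructors} & \textbf{equations}\\
\ \ \ty{Flat},\ \ty N & \ \ \con{In}:\ty N\to\ty{Flat} & \ \ \con{Suc}(\con{Undo}(x))\approx\con{Undo}(x)\\
 & \ \ \con{Zero}:\ \to\ty N & \ \ \con{In}(\con{Undo}(x))\approx\con{In}(x)\\
 & \ \ \con{Suc},\con{Undo}:\ty N\to\ty N
\end{array}
\]
The total terms $\con{In}(\con{Suc}^n(\con{Zero}))$ remain distinct. However,
\[
\con{In}(\bot)\eqC\con{In}(\con{Suc}^n(\con{Undo}(\bot)))\geC\con{In}(\con{Suc}^n(\bot))\geC\con{In}(\bot),
\]
so all the unfinished numerals have the same value. Thus $\ty{Flat}$ denotes the flat domain of natural numbers with a new bottom added. A fragment carries no information as long as some continuation can cancel it.

The aim of this paper is to develop this observation into a complete description of the domains of ACRWL (Theorem~\ref{main}). A poset with bottom is the poset of finite values of a ground type if and only if it is computably enumerable (c.e.) and has a \emph{root set}: a finite set whose upward closure consists of the non-bottom elements. Linear axioms suffice if and only if some root set is connected below each non-bottom element. Hence the special treatment of repeated variables in \cite{AR01}, which was introduced to give sets a sensible semantics, strictly increases expressive power.

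It follows that lifted effectively given Scott domains, including function spaces and the canonical model of the lazy $\lambda$-calculus, are first-order algebraic datatypes. The real line and the Hilbert space $\ell^2$ are spaces of maximal values of such datatypes, whereas free constructors only give totally disconnected spaces. On all these types, programs define exactly the computable non-deterministic functions (Theorem~\ref{definability}). The method also works uniformly in a type parameter, for bags whose positions carry a c.e.\ structure such as a graph (Theorem~\ref{poly}).

Continuous data types have been specified algebraically before. M\"oller \cite{Mol85} uses conditional inequations, which can impose order and strictness directly. Tucker and Zucker \cite{TZ02} specify computable functions over a given metric algebra, while here the carrier itself is to be specified. With unary constructors, the approximation ordering is the reachability order of an action of words. Every poset is the reachability order of some monoid act \cite{GKM19}, but that result imposes no finite presentation. We know of no earlier characterization of the domains given by finitely many constructor equations. Two of our ingredients are classical: the simulation of counter machines by word equations \cite{Gur66}, and machines that halt from every configuration \cite{Dav56}.

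As with \cite{BT87}, our results concern expressiveness and not efficiency. The specifications use auxiliary types and constructors, and the intended operations appear as defined functions. Like streams, the types that we construct have no total terms, so their values are observed by pattern matching and not by strict equality.

The paper is structured as follows. Section~\ref{prelim} recalls the semantics of data and proves the necessary conditions. Section~\ref{library} presents a library of equational constructors, which is used in Section~\ref{charac} to prove the characterization. Section~\ref{functions} deals with definable functions and metric spaces, and Section~\ref{polymorphic} with polymorphic datatypes. Section~\ref{conclusions} concludes. Two routine proofs are placed in an Appendix.

\section{Specifications, Values and Domains}\label{prelim}

A \emph{specification} consists of finitely many type constructors, finitely many data constructors, and a finite set $\mathcal C$ of strongly regular axioms $l\approx r$, well-typed in the sense of \cite{AR01}. Data constructors may be polymorphic, but every type variable of an argument type must occur in the result type. Axioms do not contain $\bot$ and are read in both directions. A term is \emph{linear} if no variable is repeated in it, and an axiom is linear if both sides are.

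Outside axioms and program rules, \emph{term} means ground partial data term, built from data constructors and the constant $\bot$, which has every type. A term without $\bot$ is \emph{total}. A substitution is \emph{safe} for $l$ if it maps each variable repeated in $l$ to a total term.

\begin{definition}[Values and domains]
A \emph{cut} replaces a subterm by $\bot$. A \emph{mutation} replaces a subterm $l\sigma$ by $r\sigma$, where $l\approx r$ is an axiom and $\sigma$ is safe for $l$. We write $s\geC t$ if a finite sequence of such steps leads from $s$ to $t$, and $s\eqC t$ if $s\geC t$ and $t\geC s$.\footnote{This is the definition of $\eqC$ in \cite{AR01}. Proposition 2.6(b) there also describes it as the congruence generated by the safe instances. The example in our Introduction shows that the two relations can differ. We do not use that item.}

For a ground type $\tau$, the poset $\Val(\tau)$ consists of the $\eqC$-classes of terms of type $\tau$, ordered by $\geC$. The \emph{domain} $\Dom(\tau)$ is its ideal completion.
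\end{definition}

The relation $\geC$ is the one derived by the inequational calculus of \cite{AR01}, and $\Val(\tau)$ is the extension of $\tau$ in the free term model over the empty environment. By the type preservation theorem of \cite{AR01}, if $s$ has type $\tau$ and $s\geC t$, then $t$ has type $\tau$. An algebraic cpo and its poset of finite elements determine each other up to isomorphism, so it is enough to characterize the posets $\Val(\tau)$.

\begin{definition}[C.e.\ posets and root sets]
Let $P$ be a poset with bottom, and let $P^+=P\setminus\{\bot\}$.
\begin{itemize}
\item $P$ is \emph{c.e.} if it has a surjective numbering $\nu:\mathbb N\to P$ for which the relation $\nu(m)\le\nu(n)$ is computably enumerable.
\item A finite set $F\subseteq P^+$ is a \emph{root set} if $F_q=\{f\in F\mid f\le q\}$ is non-empty for every $q\in P^+$.
\item A root set is \emph{connected} if, for every $q\in P^+$, any two members of $F_q$ are joined by a sequence in $F_q$ whose consecutive members are comparable.
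\end{itemize}
\end{definition}

The ideal completions of c.e.\ posets are the c.e.\ algebraic domains of \cite{BKS23} that have a bottom. The \emph{lifting} $P_\bot$ adds a new bottom to $P$. The old bottom then forms a connected root set by itself.

\begin{prop}[Necessary conditions]\label{necessary}
For every ground type $\tau$ of a specification, $\Val(\tau)$ is c.e.\ and has a root set. If every axiom has at least one linear side, it has a connected root set.
\end{prop}

\begin{proof}
The terms of type $\tau$ form a non-empty decidable set, and $\geC$ is c.e. Since no side of an axiom is a variable, $\bot\geC t$ implies $t=\bot$. For $t=c(t_1,\dots,t_n)$ put $\mathrm{hd}(t)=c(\bot,\dots,\bot)$. Then $t\geC\mathrm{hd}(t)$, so the classes of the terms $c(\bot,\dots,\bot)$ of type $\tau$ form a root set.

Now assume that every axiom has a linear side. Write $l^\bot$ for $l$ with all variables replaced by $\bot$. Enlarge the root set to $F$ by adding the class of $l^\bot$, for each linear side $l$ such that $l^\bot$ has type $\tau$. Let $q=[t]\ne\bot$ and $[t']\in F_q$, and take a sequence of steps $t=t_0,\dots,t_k=t'$. No $t_i$ is $\bot$, and every $[\mathrm{hd}(t_i)]$ belongs to $F_q$.

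If $\mathrm{hd}(t_i)\ne\mathrm{hd}(t_{i+1})$, the step is a mutation at the root by an axiom $l\approx r$, used in one direction or the other, with $l$ linear. One of $t_i,t_{i+1}$ is an instance of $l$, so $[l^\bot]\in F_q$. Every substitution is safe for $l$, so $l^\bot\geC r^\bot$. Hence $l^\bot$ lies above both $\mathrm{hd}(t_i)$ and $\mathrm{hd}(t_{i+1})$. Finally $t'\geC\mathrm{hd}(t_k)$. Thus every member of $F_q$ is joined to $[\mathrm{hd}(t)]$ within $F_q$.
\end{proof}

\begin{exmp}\label{separation}
The flat domain of natural numbers has no root set, although its lifting has one. Next, let $P^+$ consist of two incomparable elements $f,g$ and an infinite antichain $q_0,q_1,\dots$ above both. Then $\{f,g\}$ is a root set. Every root set $F$ contains $f$ and $g$ and omits some $q_n$, for which $F_{q_n}=\{f,g\}$. So $P$ has no connected root set. By Theorem~\ref{main}, $P$ can be specified, but only by using an axiom with two non-linear sides.
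\end{exmp}

\section{A Library of Equational Constructors}\label{library}

In this section we specify a type of streams in which a finite sequence of letters may also be written as a computation that prints it.

A \emph{word} is a well-typed sequence $W=c_1\cdots c_k$ of unary constructors, and $W(t)$ stands for $c_1(\cdots c_k(t)\cdots)$. For non-empty words, the axiom $U\approx V$ abbreviates $U(x)\approx V(x)$, which is linear and strongly regular. We write $U\conv V$ if $V$ results from $U$ by finitely many applications of axioms to subwords. In that case $U(t)\eqC V(t)$ for all $t$.

Fix a finite alphabet $A$ with a distinguished letter $\con o$. A \emph{counter machine} has finitely many counters (at least two) and finitely many labels. Each label $\ell$ other than $\con{halt}$ carries one instruction:
\begin{itemize}
\item $\mathrm{inc}(i,\ell')$: increment counter $i$ and go to $\ell'$;
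\item $\mathrm{dec}(i,\ell',\ell'')$: if counter $i$ is positive, decrement it and go to $\ell'$; otherwise go to $\ell''$;
\item $\mathrm{print}(b,\ell')$: print $b\in A$ and go to $\ell'$.
\end{itemize}
The machine is \emph{total} if it reaches $\con{halt}$ from every label $\ell$ and every vector $\bar n$ of counter values. Then $\out(\ell,\bar n)\in A^*$ denotes the letters printed in this run, listed from last to first.

\begin{lemma}[Total machines]\label{machines}
For primitive recursive $\varphi_0,\varphi_1:\mathbb N^2\to A^*$ there is a total machine with labels $\ell_0,\ell_1$ such that $\out(\ell_j,(n,m,0,\dots,0))=\varphi_j(n,m)$.
\end{lemma}

The proof is in Appendix~\ref{proofs}. Fix $\varphi_0,\varphi_1$ and such a machine.

\begin{definition}[Library]
The library $\mathcal L(\varphi_0,\varphi_1)$ has the types $\ty{Str}$, $\ty{Mem}$, $\ty{Num}$ and the following constructors, where $b\in A$, $i$ is a counter, $\ell$ is a label and $j\in\{0,1\}$:
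\[
\begin{array}{lll}
b:\ty{Str}\to\ty{Str} & \con{open}:\ty{Mem}\to\ty{Str}\\
\con a_i,\con z_i:\ty{Mem}\to\ty{Mem} & \ell:\ty{Str}\to\ty{Mem} & \con{load}_j:\ty{Num}\to\ty{Mem}\\
\con{tick}:\ty{Num}\to\ty{Num} & \con{go},\con{stop}:\ty{Str}\to\ty{Num}
\end{array}
\]
Its axioms are as follows, where $k\ne i$:
\[
\begin{array}{ll}
\text{(L1)} & \con a_k\con a_i\approx\con a_i\con a_k,\quad \con a_k\con z_i\approx\con z_i\con a_k,\quad \con a_i\con z_i\approx\con z_i,\quad \con{open}\,\con z_i\approx\con{open};\\[2pt]
\text{(L2)} & \ell\approx\con a_i\,\ell'\quad\text{if $\ell$ carries }\mathrm{inc}(i,\ell'),\\
 & \con a_i\,\ell\approx\ell'\text{ and }\con z_i\,\ell\approx\con z_i\,\ell''\quad\text{if $\ell$ carries }\mathrm{dec}(i,\ell',\ell''),\\
 & \ell\approx\ell'\,b\quad\text{if $\ell$ carries }\mathrm{print}(b,\ell');\\[2pt]
\text{(L3)} & \con a_i\,\con{halt}\approx\con{halt},\quad \con{open}\,\con{halt}\approx\con o;\\[2pt]
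\text{(L4)} & \con{load}_j\,\con{tick}\approx\con a_1\,\con{load}_j,\quad \con{load}_j\,\con{go}\approx\ell_j,\quad \con{load}_j\,\con{stop}\approx\con{halt}.
\end{array}
\]
\end{definition}

The letter $\con a_i$ increments counter $i$, and $\con z_i$ resets it. For a word $Y$ in these letters, let $\cnt(Y)$ be the vector whose $i$-th component is the number of letters $\con a_i$ in $Y$ with no $\con z_i$ to their right.

\begin{definition}[Traces]\label{traces}
Because of the types, a word $W$ with result type $\ty{Str}$ splits uniquely into letters of $A$ and \emph{closed blocks}, possibly followed by one \emph{open block}. Its \emph{trace} $\tr(W)\in A^*$ is the concatenation of the contributions of these pieces:
\[
\begin{array}{lll}
\text{letter} & b & b\\
\text{closed blocks} & \con{open}\,Y\,\ell & \con o\ \out(\ell,\cnt(Y))\\
 & \con{open}\,Y\,\con{load}_j\,\con{tick}^n\,\con{go} & \con o\ \out(\ell_j,\cnt(Y\con a_1^n))\\
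 & \con{open}\,Y\,\con{load}_j\,\con{tick}^n\,\con{stop} & \con o\\
\text{open blocks} & \con{open}\,Y,\quad \con{open}\,Y\,\con{load}_j\,\con{tick}^n & \varepsilon
\end{array}
\]
The word is \emph{closed} if it has no open block.
\end{definition}

Totality of the machine is needed here, because a block may describe a configuration that no intended run reaches.

\begin{lemma}[Trace lemma]\label{tracelemma}
Let $W$ be a word with result type $\ty{Str}$.
\begin{itemize}
\item[(a)] Applying a library axiom to $W$ preserves its trace.
\item[(b)] The trace of a prefix of $W$ is a prefix of $\tr(W)$.
\item[(c)] If $W$ is closed, then $W\conv\tr(W)$.
\item[(d)] An open block can be closed by appending $\con{halt}$ or $\con{stop}$, and it then contributes $\con o$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The axioms (L1) preserve $\cnt(Y)$. The axioms (L2) act at the end of a closed block and express one step of the machine: counter $i$ is positive if $Y$ ends in $\con a_i$, and zero if $Y$ ends in $\con z_i$. For printing, we have $\out(\ell,\bar n)=\out(\ell',\bar n)\,b$. For (L3) and (L4), use the table and $\out(\con{halt},\bar n)=\varepsilon$.

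Items (b) and (d) are immediate from the table.

(c) By (L4) it suffices to treat a block $\con{open}\,Y\ell$. Using (L1), we can repeatedly move the leftmost letter $\con z_i$ to the left and delete it, and then sort the remaining letters. Hence $\con{open}\,Y\conv\con{open}\,Y'$ whenever $\cnt(Y)=\cnt(Y')$. In particular, we can make $Y$ end in $\con a_i$ if counter $i$ is positive, and in $\con z_i$ otherwise. So (L2) can follow the whole run, which gives a word $\con{open}\,Y'\,\con{halt}\ \out(\ell,\cnt(Y))$. By (L1) and (L3), $\con{open}\,Y'\,\con{halt}\conv\con o$.
\end{proof}

\section{Characterization of the Domains}\label{charac}

In this section $A=\{\con o,\con u,\con v,\con w\}$. Let $R_0,R_1,\dots$ be a standard enumeration of the c.e.\ subsets of $A^*\times A^*$. There are primitive recursive $\varphi_0,\varphi_1$ such that
\[
\{(\varphi_0(n,e),\varphi_1(n,e))\mid n\in\mathbb N\}=R_e\cup\{(\varepsilon,\varepsilon)\}\qquad\text{for all }e.
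\]
Indeed, read $n$ as a pair of words and a time bound. Return the pair if it enters $R_e$ within that time, and $(\varepsilon,\varepsilon)$ otherwise. The library $\mathcal L_0=\mathcal L(\varphi_0,\varphi_1)$ is fixed once and for all.

Let $P$ be a c.e.\ poset with a root set $F$, and assume $P^+\ne\emptyset$. The indices of elements of $P^+$ form a c.e.\ set, since these are the elements above a member of $F$. Enumerating this set, we obtain a numbering of $P^+$, whose order is a c.e.\ preorder $\preceq$ on $\mathbb N$. We identify $F$ with a set containing one index for each of its members.

\subsection{An Automaton for the Order}

Call a two-element set $\{f,g\}\subseteq F$ \emph{compatible} if it has an upper bound. Assign distinct numbers $d_{fg}=d_{gf}\ge1$ to the compatible sets. Choose a total computable function $\mathrm{next}(p,d,n)$ as follows:
\begin{itemize}
\item the range of $\mathrm{next}(p,0,\cdot)$ is $\{q\mid p\preceq q\}$;
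\item for compatible $\{f,g\}$, the functions $\mathrm{next}(f,d_{fg},\cdot)$ and $\mathrm{next}(g,d_{fg},\cdot)$ coincide and have range $\{q\mid f\preceq q,\ g\preceq q\}$;
\item in all other cases $\mathrm{next}(p,d,n)=p$.
\end{itemize}
The first clause can be met because the set is c.e.\ uniformly in $p$ and contains $p$. The second involves finitely many non-empty c.e.\ sets. We always have $p\preceq\mathrm{next}(p,d,n)$.

The \emph{states} of the automaton are the triples $(p,i,d)\in\mathbb N\times\mathbb Z\times\mathbb N$. We call $p$ the \emph{value} of the state, and write $\hat p$ for $(p,0,0)$. The letter $\con o$ changes nothing. If $i<0$, each other letter leads to $(p,i+1,d)$. If $i\ge0$, then
\begin{gather*}
(p,i,d)\cdot\con u=(p,i+1,d),\qquad (p,i,d)\cdot\con v=(p,i,d+1),\\
(p,i,d)\cdot\con w=\begin{cases}(\mathrm{next}(p,d,i/2),0,0)&\text{if $i$ is even,}\\ (p,-i,0)&\text{if $i$ is odd.}\end{cases}
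\end{gather*}
Thus an even count selects a refinement of the value, while an odd count causes that many letters to be skipped.

\begin{lemma}[Properties of the automaton]\label{automaton}
\leavevmode
\begin{itemize}
\item[(a)] Values increase weakly along transitions. If $p\preceq q$, then $\hat p\cdot U=\hat q$ for some $U\in A^*$.
\item[(b)] If $\hat p\cdot U$ has value $q$, then $\hat p\cdot U'=\hat q$ for some prefix $U'$ of $U$.
\item[(c)] For each state $\xi$ of value $q$ and each $V\in A^*$, there are $N,N'\in\mathbb N$ with $\xi\cdot\con u^N\con w\,V\con u^{N'}=\hat q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from $p\preceq\mathrm{next}(p,d,n)$. For the second, take $U=\con u^{2n}\con w$ with $\mathrm{next}(p,0,n)=q$.

(b) Take the longest prefix that leads to a state whose last two components are $0$. The value cannot change after it.

(c) Let $\xi=(q,i,d)$. Choose $N$ so that $i+N$ is odd and at least the length of $V$. Then $\con u^N\con w$ leads to $(q,-i-N,0)$, and $V$ leads on to $(q,-N',0)$ for some $N'\ge0$.
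\end{proof}

\subsection{The Specifications}

Add to $\mathcal L_0$ a type $\tau$ with a constructor $\con r_f:\ty{Str}\to\tau$ for each $f\in F$. Choose $e_f$ such that $R_{e_f}=\{(U,V)\mid\hat f\cdot U=\hat f\cdot V\}$, and add the axioms
\begin{equation}\tag{R1}
\con r_f\,\con o\approx\con r_f,\qquad
\con r_f\,\con{open}\,\con a_2^{e_f}\,\con{load}_0\approx\con r_f\,\con{open}\,\con a_2^{e_f}\,\con{load}_1 .
\end{equation}
It remains to relate different roots, which we do in one of two ways.

The \emph{unary specification} is used when $F$ is connected. For distinct $f\preceq g$ in $F$, choose $U_{fg}\in A^*$ with $\hat f\cdot U_{fg}=\hat g$, and add
\begin{equation}\tag{R2}
\con r_g\approx\con r_f\,U_{fg}.
\end{equation}

The \emph{guarded specification} is available for any $F$. In place of (R2), it has a type $\ty{Nat}$ with free constructors $\con Z$ and $\con S$, a constructor $\con G:(\ty{Nat},\ty{Nat},\ty{Str})\to\ty{Str}$, and the axioms
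\begin{equation}\tag{G}
\begin{gathered}
\con G(\con S(y),z,x)\approx\con u(\con G(y,z,x)),\qquad \con G(y,\con S(z),x)\approx\con u(\con G(y,z,x)),\\
\con G(\con Z,\con Z,x)\approx\con w(x),
\end{gathered}
\end{equation}
together with, for each compatible $\{f,g\}$ and $d=d_{fg}$,
\begin{equation}\tag{R3}
\con r_f\,\con v^d(\con G(y,y,x))\approx\con r_g\,\con v^d(\con G(y,y,x)).
\end{equation}
The repeated variable makes (R3) applicable only when $y$ is a total numeral.

In the guarded specification we regard $\con G(m,n,\cdot)$, for terms $m,n$ of type $\ty{Nat}$, as a letter $\con G_{m,n}:\ty{Str}\to\ty{Str}$. Let $k$ be the number of occurrences of $\con S$ in $m$ and $n$ together. If $m$ and $n$ are total, the letter contributes $\con u^k\con w$ to the trace. Otherwise it is \emph{blocked}: it contributes $\con u^k$, and everything after it is ignored. A word is now \emph{closed} if it has no open block and no blocked letter.

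The axioms (G) preserve traces and convert a letter that is not blocked into its contribution. Hence Lemma~\ref{tracelemma} remains true, with (G) among the axioms. Moreover, a cut inside $m$ or $n$ replaces the trace by one of its prefixes.

\subsection{Soundness and Completeness}

In both specifications, every term $t\ne\bot$ of type $\tau$ has the form $\con r_fW(\bot)$. Its \emph{state} is $\hat f\cdot\tr(W)$, and $\val(t)$ is the value of this state. We call $t$ \emph{canonical for $q$} if $W\in A^*$ and the state is $\hat q$.

\begin{lemma}[Soundness]\label{sound}
If $s$ has type $\tau$ and $s\geC t\ne\bot$, then $\val(t)\preceq\val(s)$.
\end{lemma}

\begin{proof}
A cut below the root replaces the trace by a prefix, so it lowers the value weakly. We show that mutations preserve the state. Those below the root preserve the trace. For the first axiom of (R1) and for (R2), the claim holds by construction.

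For the second axiom of (R1), compare the words $\con{open}\,\con a_2^{e_f}\con{load}_j\,W$ for $j=0,1$. If the first block is open or ends in $\con{stop}$, the two traces are equal. Otherwise they are $\con o\,\varphi_j(n,e_f)\,V$, with the same $n$ and $V$. By the choice of $e_f$, they lead from $\hat f$ to the same state.

A mutation by (R3), in either direction, replaces $y$ by a numeral $\con S^n(\con Z)$. Both traces are then $\con v^d\con u^{2n}\con w\,V$, with the same $V$. The states agree because $\mathrm{next}(f,d,n)=\mathrm{next}(g,d,n)$.
\end{proof}

\begin{lemma}[Canonical terms]\label{canonical}
Each $q\in\mathbb N$ has a canonical term $c_q$, unique up to $\eqC$. If $p\preceq q$, then $c_q\geC c_p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{automaton}(a), there is a canonical term for $q$ with root $\con r_f$ exactly when $f\in F_q$. Let $\con r_fU(\bot)$ and $\con r_fV(\bot)$ be two of them. Then $(U,V)=(\varphi_0(n,e_f),\varphi_1(n,e_f))$ for some $n$. By (R1) and Lemma~\ref{tracelemma}(c),
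\begin{align*}
\con r_fU\conv\con r_f\,\con o\,U&\conv\con r_f\,\con{open}\,\con a_2^{e_f}\con{load}_0\,\con{tick}^n\con{go}\\
&\conv\con r_f\,\con{open}\,\con a_2^{e_f}\con{load}_1\,\con{tick}^n\con{go}\conv\con r_f\,\con o\,V\conv\con r_fV.
\end{align*}

Now consider distinct $f,g\in F_q$. In the unary specification, if $f\preceq g$, then (R2) converts a canonical term with root $\con r_g$ into one with root $\con r_f$. Connectedness of $F_q$ gives the general case. In the guarded specification, put $d=d_{fg}$ and choose $n$ with $\mathrm{next}(f,d,n)=q$. The terms $\con r_f\con v^d\con u^{2n}\con w(\bot)$ and $\con r_g\con v^d\con u^{2n}\con w(\bot)$ are canonical for $q$, and they are equivalent by (G) and (R3).

Finally, if $p\preceq q$, Lemma~\ref{automaton}(a) extends the word of $c_p$ to that of a canonical term for $q$. A cut then gives $c_q\geC c_p$.
\end{proof}

The next lemma is the central one. It shows that the auxiliary constructors create no further values, wherever a term is truncated.

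\begin{lemma}[No further values]\label{nojunk}
If $t\ne\bot$ has type $\tau$ and $q=\val(t)$, then $t\eqC c_q$.
\end{lemma}

\begin{proof}
Let $t=\con r_fW(\bot)$. We first show $t\geC c_q$. If $W$ has a blocked letter, apply (G) to the first one until its numerical arguments contain no $\con S$, and cut the term at that letter. Otherwise, cut off the open block, if there is one. In both cases we obtain a closed word with trace $\tr(W)$. So $t\geC\con r_f\tr(W)(\bot)$, by Lemma~\ref{tracelemma}(c). By Lemma~\ref{automaton}(b), a further cut gives a canonical term for $q$.

For the converse, we fill occurrences of $\bot$ in $t$ so as to obtain a term $t'=\con r_fW'(\bot)$ with $W'$ closed and with state $\hat q$. This suffices, because then
\[
c_q\eqC\con r_f\tr(W')(\bot)\eqC t'\geC t.
\]
First close the open block, if any, by Lemma~\ref{tracelemma}(d). This does not change the state. If there is no blocked letter, append the word given by Lemma~\ref{automaton}(c) for $V=\varepsilon$.

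Otherwise the word is $W_1\con G_{m,n}W_2$, where $\con G_{m,n}$ is the first blocked letter. Replace every $\bot$ in the numerical arguments of $W_2$ by $\con Z$, and let $V$ be the trace of the resulting closed word. Let $N,N'$ be given by Lemma~\ref{automaton}(c) for $V$ and the state of $t$. At least one of $m,n$ contains $\bot$, so we can make both total by adding exactly $N$ occurrences of $\con S$. Finally append $\con u^{N'}$. The word obtained is closed and has trace $\tr(W)\,\con u^N\con w\,V\con u^{N'}$, so the state is $\hat q$.
\end{proof}

We can now state the main result.

\begin{theorem}[Characterization of the domains]\label{main}
Let $P$ be a poset with bottom.
\begin{itemize}
\item[(a)] $P\cong\Val(\tau)$ for a ground type $\tau$ of some specification if and only if $P$ is c.e.\ and has a root set.
\item[(b)] The following statements are equivalent:
\begin{itemize}
\item[(b.1)] $P\cong\Val(\tau)$ in a specification where every axiom has a linear side;
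\item[(b.2)] $P\cong\Val(\tau)$ in a specification where every data constructor is unary;
\item[(b.3)] $P$ is c.e.\ and has a connected root set.
\end{itemize}
\end{itemize}
In both cases the specification can be chosen without type variables. Given a numbering of $P$ with c.e.\ order, it can also be chosen so that the isomorphism is computable: an algorithm finds, for each term, an index of the corresponding element.
\end{theorem}

\begin{proof}
Proposition~\ref{necessary} gives necessity in (a), and also (b.1)$\Rightarrow$(b.3). Since terms over unary constructors are linear, (b.2) implies (b.1).

For the remaining implications, take a type without constructors if $P^+$ is empty. Otherwise take the guarded specification for (a), and the unary one for (b.2). By Lemmas~\ref{sound}, \ref{canonical} and~\ref{nojunk}, $\val$ is onto $\mathbb N$, and for $s,t\ne\bot$ we have $s\geC t$ if and only if $\val(t)\preceq\val(s)$. Thus $\val$ induces an isomorphism $\Val(\tau)^+\cong P^+$, which extends to the bottoms. Traces and transitions are computable, so $\val$ is computable.
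\end{proof}

\begin{cor}[Two equations suffice]\label{two}
For every c.e.\ poset $P$ with bottom, the fixed library $\mathcal L_0$ can be extended by a type $\tau$, one unary constructor and two axioms so that $\Val(\tau)\cong P_\bot$.
\end{cor}

\begin{proof}
Use the unary specification with a one-element root set.
\end{proof}

The corollary applies to the lifting of any effectively given Scott domain, a class closed under function spaces \cite{GS90}. It therefore covers the canonical solution of $D\cong[D\to D]_\bot$, which models the lazy $\lambda$-calculus \cite{Abr90}.

If the order on indices is decidable, then so is $\geC$ at the constructed type. Note also that necessity in (a) only needs $\mathcal C$ to be c.e. Hence, over finitely many constructors, infinite c.e.\ sets of axioms give no further domains.

\section{Definable Functions}\label{functions}

A program $\mathcal P$ adds to a specification finitely many left-linear rules $f(\bar t)\to r\Leftarrow C$, where $C$ consists of joinability conditions $e==e'$. It is \emph{strongly regular} if, in each rule, every variable of $r$ occurs in $\bar t$. We write $e\toP t$ if $t$ is a derivable approximation of the expression $e$. A condition $e==e'$ holds if both sides have a common total approximation. The following facts come from the equivalent rewriting calculi of \cite[Section~4]{AR01}.
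\begin{itemize}
\item[(F1)] Reduction is reflexive, transitive and closed under contexts, and $e\toP\bot$ always holds. Between data terms it coincides with $\geC$. A data term $t$ satisfies $t==t$ if and only if it is total.
\item[(F2)] For a constructor $c$, we have $c(\bar e)\toP t$ if and only if $e_i\toP t_i$ for some data terms $t_i$ with $c(\bar t)\geC t$.
\item[(F3)] For a defined function $f$ and $t\ne\bot$, we have $f(\bar e)\toP t$ if and only if some instance $f(\bar t)\to r\Leftarrow C$ of a rule, by partial data terms, satisfies $e_i\toP t_i$, $C$ and $r\toP t$.
\end{itemize}

A \emph{non-deterministic function} from $\tau$ to $\tau'$ is a relation $R$ between terms of these types such that $s\mathrel R\bot$ always holds, and $s'\geC s\mathrel R t\geC t'$ implies $s'\mathrel R t'$. This is the same as a monotonic map from values to cones, as used in \cite{AR01}. It acts on an ideal $I$ by $R(I)=\{[t]\mid s\mathrel R t\text{ for some }[s]\in I\}$. We call $R$ \emph{computable} if it is c.e.

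A ground type is \emph{finitary} if only finitely many ground types are reached from it by repeatedly passing to argument types of its constructors. In a specification without type variables, all ground types are finitary.

\begin{theorem}[Definability]\label{definability}
Let $\tau,\tau'$ be finitary ground types of a specification. A non-deterministic function $R$ from $\tau$ to $\tau'$ is computable if and only if there is a well-typed strongly regular program $\mathcal P$ with a function $f:\tau\to\tau'$ such that
\[
f(s)\toP t\iff s\mathrel R t
\]
for all terms $s,t$ of types $\tau,\tau'$. Here $\mathcal P$ adds to the specification only new free datatypes and defined functions.
\end{theorem}

The program non-deterministically reads the code of an approximation of its argument, searches for a related code, and decodes it. The proof is in Appendix~\ref{proofs}.

As an application, recall that a \emph{computable metric space} has a dense sequence $(x_n)$ whose distances $d(x_m,x_n)$ are uniformly computable \cite{Wei00}. A \emph{ball} is a pair $(n,r)$ with $r$ a positive rational, and it denotes $\{x\mid d(x_n,x)<r\}$. A map $g$ between such spaces is \emph{computable} if there is a c.e.\ set $H$ of pairs of balls with $g^{-1}(b')=\bigcup\{b\mid(b,b')\in H\}$ for every ball $b'$.

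\begin{cor}[Metric spaces as datatypes]
Every non-empty complete computable metric space is homeomorphic to the space of maximal elements of $\Dom(\tau)$, with the relative Scott topology, for a type $\tau$ as in Corollary~\ref{two}. Under these identifications, a map between two such spaces is computable if and only if it is the restriction of a function defined by a program.
\end{cor}

\begin{proof}
We use the known order on formal balls \cite{EH98}, in the strict form of \cite[Theorem~2.3]{MS10}. Let $P$ consist of a least element $*$ and the balls, with $(m,r)<(n,r')$ if $d(x_m,x_n)+r'<r$. This poset is c.e., so $\Val(\tau)\cong P_\bot$ for a suitable $\tau$. For a point $x$, the elements $\bot$, $*$ and the balls containing $x$ form an ideal $I_x$.

Every ideal lies in some $I_x$. This is clear for principal ideals. Any other ideal has a cofinal strictly increasing sequence of balls, with centres $y_k$ and radii $r_k$. Since $d(y_k,y_j)<r_k-r_j$ for $j>k$, the centres converge to a point $x$, and $d(y_k,x)\le d(y_k,y_{k+1})+r_{k+1}<r_k$. Also, $I_x\subseteq I_y$ implies $x=y$. So the maximal ideals are exactly the $I_x$, and the basic Scott open sets correspond to the open balls and the whole space.

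Two such types can share the library. If $H$ witnesses that $g$ is computable, let $R$ be the least non-deterministic function containing $H$ and $(\bot,*)$. It is c.e., and $R(I_x)=I_{g(x)}$. Conversely, if a c.e.\ $R$ satisfies this equation for all $x$, its restriction to balls witnesses that $g$ is computable. The isomorphisms of Theorem~\ref{main} are computable, and can be inverted by search. So Theorem~\ref{definability} applies.
\end{proof}

\section{Polymorphic Datatypes}\label{polymorphic}

Theorem~\ref{main} treats each ground type separately. We now give specifications that work for all element types at once. The values are bags whose positions carry additional information. They are related to quotient containers \cite{AAGM04}, in the strict setting, and to lower bag domains \cite{Hec95}. Write $[m]=\{1,\dots,m\}$, and let $j_{k,m}$ be the inclusion of $[k]$ in $[m]$.

\begin{definition}[Effective bag structures]
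An \emph{effective bag structure} $Q$ consists of:
\begin{itemize}
\item preorders $\preceq_m$ on $\mathbb N$, c.e.\ uniformly in $m\in\mathbb N$, each with least element $0$;
\item for each injection $\iota:[m]\to[m']$, a monotonic map $p\mapsto\iota\cdot p$ from $\preceq_m$ to $\preceq_{m'}$, computable uniformly in $\iota$.
\end{itemize}
We require $\mathrm{id}\cdot p=p$, $(\kappa\iota)\cdot p=\kappa\cdot(\iota\cdot p)$ and $\iota\cdot0=0$, up to equivalence in the relevant preorder.

For a poset $D$, consider the pairs $(\bar d,p)$ with $\bar d\in D^m$ and $m,p\in\mathbb N$. Put $(\bar d,p)\le(\bar d',q)$, where $\bar d'\in D^{m'}$, if some injection $\iota:[m]\to[m']$ satisfies $\iota\cdot p\preceq_{m'}q$ and $d_h\le d'_{\iota(h)}$ for all $h$. The associated poset is $Q[D]$.
\end{definition}

\begin{exmp}
If each $\preceq_m$ has a single class, we obtain multisets with an undefined tail. If $\preceq_m$ codes the subsets of $[m]^2$ under inclusion, with $\iota$ acting by direct image, we obtain directed graphs with labelled vertices. If it codes the vectors of $m$ non-negative rationals with sum at most $1$, ordered componentwise and padded with zeros by $\iota$, we obtain bags whose entries carry lower bounds for probabilities.
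\end{exmp}

An \emph{extension by new datatypes} adds only type constructors, data constructors whose result types are headed by them, and axioms whose sides are headed by these data constructors.

\begin{theorem}[Polymorphic bags]\label{poly}
For every effective bag structure $Q$ there is a specification with linear axioms and a unary type constructor $K$ such that, in every extension by new datatypes and for every ground type $\rho$,
\[
\Val(K(\rho))\cong Q[\Val(\rho)]_\bot .
\]
\end{theorem}

\begin{proof}
\emph{The automaton.} Let $A=\{\con o,\con u,\con w_0,\con w_1,\con{sw}\}$. The automaton reads these letters, and letters $\con E_t$ carrying an \emph{entry} $t$. A state is a tuple $(\bar t,k,p,i)$, where $\bar t$ is a list of $m\ge k$ entries and $k,p,i\in\mathbb N$. Its value is $(\bar t,j_{k,m}\cdot p)$. The initial state is $((),0,0,0)$.

An \emph{instruction} is a tuple $(n,\pi,k',q,b)$, where $\pi$ is a permutation of $[n]$ and $k'\le n$. It is \emph{valid} for $(k,p)$ if $k\le n$ and the relation
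\[
(\pi j_{k,n})\cdot p\preceq_n j_{k',n}\cdot q
\]
is enumerated within $b$ steps. Validity is decidable. Number the instructions computably and bijectively. By increasing $b$, we can make the number of a valid instruction as large as we wish. The letters act as follows:
\begin{itemize}
\item $\con o$ does nothing, $\con u$ increments $i$, and $\con E_t$ appends $t$ to the list;
\item $\con{sw}$ exchanges the last two entries if $k\le m-2$, and otherwise does nothing;
\item $\con w_\delta$ examines instruction number $i$. If it is valid and $n\le m-\delta$, the entry at each position $h\le n$ moves to position $\pi(h)$, and $(k,p)$ becomes $(k',q)$. In any case, $i$ becomes $0$.
\end{itemize}
The automaton never inspects an entry. By the laws of $Q$, values increase weakly along transitions: the witnessing injection is the one that follows the entries.

For $U,V\in A^*$, write $U\sim_mV$ if they lead from $((x_1,\dots,x_m),0,0,0)$ to the same state, where the $x_h$ are distinct variables. As in Section~\ref{charac}, choose primitive recursive $\varphi_0,\varphi_1$ such that $(\varphi_0(n,m),\varphi_1(n,m))$ ranges over $\sim_m$ as $n$ varies.

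\emph{The specification.} Take $\mathcal L(\varphi_0,\varphi_1)$ and give its three types a parameter $\alpha$. Add $\con r:\ty{Str}(\alpha)\to K(\alpha)$, and constructors $\con E,\con E',\con E''$ of type $(\alpha,T(\alpha))\to T(\alpha)$ for $T=\ty{Str},\ty{Mem},\ty{Num}$, respectively. Writing their first argument as a subscript, add the linear axioms
\[
\begin{array}{ll}
\text{(P1)} & \con{load}_j\,\con E''_x\approx\con E'_x\,\con a_2\,\con{load}_j,\quad \con{open}\,\con E'_x\approx\con E_x\,\con{open},\\
 & \con a_i\,\con E'_x\approx\con E'_x\,\con a_i,\quad \con z_i\,\con E'_x\approx\con E'_x\,\con z_i;\\[2pt]
\text{(P2)} & c\,\con o\approx c\ \text{ for }c\in A\cup\{\con r,\con E_x\},\quad \con r\,\con{open}\,\con{load}_0\approx\con r\,\con{open}\,\con{load}_1;\\[2pt]
\text{(P3)} & \con u\,\con E_x\approx\con E_x\,\con u,\quad \con w_0\,\con E_x\approx\con E_x\,\con w_1,\quad \con E_x\,\con E_y\approx\con E_y\,\con E_x\,\con{sw}.
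\end{array}
\]
A letter $\con E_t$ contributes itself to the trace. A block, open or closed, first contributes $\con E_t$ for each of its entries $t$, in order. It then contributes what Definition~\ref{traces} prescribes for the block without entries, with counter $2$ increased by the number of letters $\con E''$. The library axioms and (P1) preserve traces, and the trace of a prefix is a prefix of the trace. The state and the value of a term $\con rW(\bot)$ are those reached by $\tr(W)$. Entries are compared in $\Val(\rho)$.

\emph{Soundness.} A cut that shortens the word lowers the value weakly, and so does any step inside an entry. All other mutations preserve the state. This is immediate from the transitions for (P3) and the axioms for $\con o$. For the last axiom of (P2), the traces are either equal or of the form $\con E_{t_1}\cdots\con E_{t_m}\con o\,\varphi_j(n,m)\,V$, and the choice of $\varphi_j$ applies. So $s\geC t\ne\bot$ implies $\val(s)\ge\val(t)$.

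\emph{Terms with the same state are equivalent.} By (P1) and (L4), the entries of any block can be moved out to its left. Thus closed words are convertible to their traces. An open block without entries can be cut off, or else closed and removed by (P2). Therefore $\con rW(\bot)\eqC\con r\,\tr(W)(\bot)$ in all cases, and we need only consider words over $A$ and the letters $\con E_t$.

Put $\bar{\con E}=\con E_{t_1}\cdots\con E_{t_m}$. Both words $\con r\,\bar{\con E}\,\varphi_j(n,m)$ are convertible to
\[
\con r\,\con{open}\,\con{load}_0\,\con E''_{t_1}\cdots\con E''_{t_m}\con{tick}^n\con{go}.
\]
Consequently,
\begin{equation}\tag{$*$}
U\sim_mV\quad\text{implies}\quad\con r\,\bar{\con E}\,U\conv\con r\,\bar{\con E}\,V.
\end{equation}
For $(k,p)=(0,0)$, every instruction is valid once $b$ is large. So every $U\in A^*$ is $\sim_m$-equivalent to a word $\con u^h\con w_0\con u^i$. By ($*$) and (P3),
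\[
\con r\,\bar{\con E}\,U\,\con E_t\conv\con r\,\bar{\con E}\,\con E_t\,\con u^h\con w_1\con u^i .
\]
By induction, every word beginning with $\con r$ can be brought to the form $\con r\,\bar{\con E}\,U$ with $U\in A^*$, keeping the order of its entries. We can also obtain any other order, by repeatedly using the last axiom of (P3) and restoring this form.

Now take two words with the same state. In each, replace by the variable $x_h$ the occurrence of an entry that ends at position $h$ of the state. Bring both words to the form $\con r\,\con E_{x_1}\cdots\con E_{x_m}U$. Their states are still equal, so ($*$) shows that they are convertible. The axioms used are linear, so the entries can be substituted back.

\emph{Completeness.} Let $t$ and $s$ have states $(\bar t,k,p,i)$ and $(\bar s,k',q,i')$, with $m$ and $m'$ entries. Let $\iota$ witness $\val(t)\le\val(s)$. We may assume that $t$ has no blocks. In $t$, replace each entry $t_h$ by $s_{\iota(h)}$, and append letters $\con E$ for the remaining entries of $\bar s$. Let $\pi$ be the permutation of $[m']$ that extends $\iota$ and sends the appended entries to their positions in $\bar s$.

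Since $\pi j_{k,m'}=\iota j_{k,m}$, some instruction $(m',\pi,k',q,b)$ is valid for $(k,p)$ and has a number $N\ge i$. Append $\con u^{N-i}\con w_0\con u^{i'}$. The resulting term $t'$ has the state of $s$, so $s\eqC t'\geC t$.

Finally, every pair $(\bar t,q)$ is the value, up to equivalence, of a term $\con r\,\bar{\con E}\,\con u^h\con w_0(\bot)$. So $\val$ induces the required isomorphism.
\end{proof}

\section{Conclusions}\label{conclusions}

We have determined the domains denoted by the ground types of ACRWL (Theorem~\ref{main}). Apart from effectivity, the only restriction is the existence of a finite root set, and linear axioms impose in addition its connectedness. Between finitary types, programs define exactly the computable non-deterministic functions (Theorem~\ref{definability}). Effective bag structures have finite linear specifications that are uniform in the element type (Theorem~\ref{poly}).

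Three questions remain. Theorem~\ref{poly} is only a sufficient condition, and we have no description of all the domain constructions denoted by polymorphic types. We have not characterized which subsets of a domain can be its total terms, on which strict equality depends. Finally, our constructions use infinite congruence classes. It would be useful to know which domains remain when all classes must be finite, as they are for multisets.

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{machines}]
Every primitive recursive function is computed by a loop program \cite{MR67}. Such programs are built from $x:=0$, $x:=x+1$ and $x:=y$ by sequencing and by loops whose number of passes is fixed on entry. The length of $\varphi_j(n,m)$ is primitive recursive, and so is the predicate ``its $k$-th letter from the right is $b$''. A conditional is a loop with zero or one passes. Hence a loop program with print statements can print $\varphi_j(n,m)$ from right to left.

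Translate each loop as follows. Copy its bound to a counter private to that loop. While this counter is positive, decrement it and execute the body. Clearing and copying are implemented by decrementing loops as well. Thus every loop in the translation decrements a counter that its body does not modify.

By structural induction, control leaves each statement after finitely many steps, wherever in the statement it starts and whatever the counter values are. For a loop, the current pass ends by the induction hypothesis, and the counter bounds the number of further passes. Take the two translations with disjoint labels, except for a common label $\con{halt}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{definability}]
Derivability is c.e., which gives one direction. For the other, add a free type $\ty{Code}$ with a constant $\con{Hole}$, a unary constructor $\con{Pad}$, and a copy $c'$ of each given constructor $c$, with all arguments of type $\ty{Code}$. A \emph{code} is a total term over these constructors. Let $\code t$ be the code obtained from $t$ by replacing $\bot$ by $\con{Hole}$ and each $c$ by $c'$.

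Since $R$ is c.e.\ and there are infinitely many codes, there is a primitive recursive predicate $\ty{test}$ on codes such that $\exists k\ \ty{test}(y,z,k)$ holds exactly for the pairs $(y,z)=(\code s,\code t)$ with $s\mathrel R t$. Define it, over new free types, by the usual terminating and non-overlapping rules for primitive recursion.

Let $\rho$ range over the finitely many types reached from $\tau$ and $\tau'$, and let $c$ range over the constructors having a type instance $(\rho_1,\dots,\rho_n)\to\rho$. Introduce $\ty{quote}_\rho:\rho\to\ty{Code}$ and $\ty{eval}_\rho:\ty{Code}\to\rho$, with the rules
\begin{align*}
\ty{quote}_\rho(x)&\to\con{Hole}\\
\ty{quote}_\rho(c(x_1,\dots,x_n))&\to c'(\ty{quote}_{\rho_1}(x_1),\dots,\ty{quote}_{\rho_n}(x_n))\\
\ty{eval}_\rho(c'(x_1,\dots,x_n))&\to c(\ty{eval}_{\rho_1}(x_1),\dots,\ty{eval}_{\rho_n}(x_n))\\
\ty{any}&\to b(\ty{any},\dots,\ty{any})\quad\text{for each constructor $b$ added for }\ty{Code}\\
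f(x)&\to\ty{aux}(\ty{quote}_\tau(x),\ty{any},\ty{any})\\
\ty{aux}(y,z,k)&\to\ty{eval}_{\tau'}(z)\\
&\quad\Leftarrow y==y,\ z==z,\ k==k,\ \ty{test}(y,z,k)==\con{True}.
\end{align*}
This program is well-typed and strongly regular, and the total approximations of $\ty{any}$ are exactly the codes. We claim that, for $s$ of type $\rho$:
\begin{itemize}
\item[(1)] the total approximations of $\ty{quote}_\rho(s)$ are the codes $\code t$ with $s\geC t$;
\item[(2)] $\ty{eval}_\rho(\code s)\toP t$ if and only if $s\geC t$.
\end{itemize}

For (1), induction on $t$ gives $\ty{quote}_\rho(t)\toP\code t$, and (F1) gives one inclusion. Conversely, let $y\ne\con{Hole}$ be a total approximation. By (F3) and (F2), $y=c'(\bar y)$, where $s\geC c(\bar s)$ and $\ty{quote}_{\rho_i}(s_i)\toP y_i$. By type preservation, $s_i$ has type $\rho_i$. By induction on $y$, we have $y_i=\code{t_i}$ with $s_i\geC t_i$. Hence $y=\code{c(\bar t)}$ and $s\geC c(\bar t)$.

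For (2), induction on $s$ gives $\ty{eval}_\rho(\code s)\toP s$, and (F1) gives one implication. Conversely, let $t\ne\bot$ be an approximation. There is no rule for $\con{Hole}$, so $s=c(\bar s)$. By (F3) and (F1),
\[
c(\ty{eval}_{\rho_1}(\code{s_1}),\dots,\ty{eval}_{\rho_n}(\code{s_n}))\toP t.
\]
By (F2) and induction on $s$, there are terms $t_i$ with $s_i\geC t_i$ and $c(\bar t)\geC t$. Hence $s\geC t$.

The conditions of $\ty{aux}$ force its three arguments to be total. By (F3), (1) and (2), for $t\ne\bot$ we have $f(s)\toP t$ if and only if $s\geC s_0\mathrel R t_0\geC t$ for some $s_0,t_0$. This is equivalent to $s\mathrel R t$. For $t=\bot$, both statements hold.
\end{proof}

\end{document}
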